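\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sfr}{\mathsf{r}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Spatially Coupled Sparse Regression Codes:\\ Order-Optimal Base Matrices for an Unknown SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The band-diagonal base matrix of Hsieh, Rush and Venkataramanan for spatially coupled sparse regression codes does not depend on the signal-to-noise ratio (SNR). According to asymptotic state evolution, it brings the approximate message passing (AMP) decoder within $O(N^{-1/2})$ of the Gaussian channel capacity in $N$ iterations. We determine the best order possible, under the same recursion, when one base matrix must serve several SNRs.

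For every compact interval of positive SNRs, we construct a base matrix with at most $N$ rows and columns whose gap after $N$ iterations is $O(N^{-2/3})$ throughout the interval. No base matrix attains a smaller order at two distinct SNRs. The construction couples two chains, which are decoded in an order that changes with the SNR. We show that $N^{-1/2}$ cannot be improved at three SNRs with a common decoding order, nor at two SNRs with equal column energies. If one sequence of base matrices must serve all positive SNRs, a gap $O(\epsilon_N)$ at each of them is attainable if and only if $N^{2/3}\epsilon_N\to\infty$. We also prove that, for a fixed base matrix, a fixed SNR and all but finitely many rates, the AMP decoder with a Gaussian design follows the recursion as the number of sections $L$ grows, provided the section size is at least a sufficiently large power of $L$.
\end{abstract}

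\section{Introduction}

The additive white Gaussian noise channel with noise variance $\sigma^2$ and average input power $P$ has capacity
\[
\Cp(\snr)=\tfrac12\ln(1+\snr)\ \text{ nats},\qquad \snr=P/\sigma^2 .
\]
The sparse regression codes (SPARCs) of Joseph and Barron \cite{JB12,JB14} approach this limit with codewords $A\beta$, where $A$ is an $n\times ML$ design matrix. The message vector $\beta$ is split into $L$ sections of length $M$, each holding a single non-zero entry, so the rate is $R=(L\ln M)/n$.

Two devices allow an approximate message passing (AMP) decoder to work near capacity. The first is power allocation across sections. An exponentially decaying allocation reaches rate $\Cp-\Delta$ in $O(1/\Delta)$ iterations \cite{RGV17}, but its decay is matched to one value of $\snr$. The second is spatial coupling \cite{BDM16,BK17}, in which a base matrix prescribes the variances in the blocks of $A$.

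Hsieh, Rush and Venkataramanan \cite{HRV18} derived an asymptotic state evolution recursion for spatially coupled SPARCs (SC-SPARCs). They applied it to a band-diagonal base matrix of width $\omega$ and length $\Lambda$. Their main result \cite[Prop.~1]{HRV18} gives a gap to capacity of order $1/\omega+\omega/\Lambda$, where the second term is the cost of terminating the band. With $\Lambda=N$ and $\omega\approx\sqrt N$, the gap after $N$ iterations is $O(N^{-1/2})$. The same authors later proved that the AMP decoder concentrates on state evolution for a slightly modified $(\omega,\Lambda,\rho)$ matrix \cite{RHV21}, with the same order of iteration count.

The $(\omega,\Lambda)$ matrix needs more iterations than power allocation, but it does not depend on $\sigma^2$. A transmitter that does not know the noise level can therefore send rows of a single design matrix, cycling through the row blocks, while each receiver collects as many symbols as its own capacity requires. This paper asks how many iterations that property must cost. The answer is of order $\Delta^{-3/2}$, whereas the band matrix uses order $\Delta^{-2}$.

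The closest work on base matrix design is that of Guo, Liang and Han \cite{GLH23}, who adjust the column powers of a band matrix to a given noise variance and rate. For LDPC codes, termination loss and decoding speed have been improved by modified boundaries \cite{KMRU10}, non-uniform coupling \cite{SAJ17}, energy shaping \cite{JLG18} and connected chains \cite{TMLC11}. Our construction draws on the last three ideas. Its new element is a connection between two chains that cancels the first-order loss at every SNR in an interval at once. Layered codes for an unknown SNR were studied by Erez, Trott and Wornell \cite{ETW12}. They use repetition with time-varying weights, an architecture to which our lower bounds do not apply.

As in \cite{HRV18}, the base matrix is held fixed while $L$, $M$ and $n$ tend to infinity. Our constants are not optimized, and we make no claim about performance at practical code lengths.

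\subsection{Structure of the paper and main contributions}

Section~\ref{sec:con} defines the two-chain base matrix, and Section~\ref{sec:amp} recalls the AMP decoder. Section~\ref{sec:perf} contains the results. The three theorems concern the asymptotic state evolution of \cite{HRV18}.

\begin{itemize}
\item Theorem~\ref{thm:ach}: on any compact interval of positive SNRs, one two-chain matrix has gap $O(N^{-2/3})$ after $N$ iterations.
\item Theorem~\ref{thm:conv}: given two distinct SNRs, every base matrix has gap $\Omega(N^{-2/3})$ at one of them. The bound rises to $\Omega(N^{-1/2})$ for matrices with equal column sums, which include those of \cite{HRV18,RHV21}. It also rises to $\Omega(N^{-1/2})$ for three SNRs with a common decoding order.
\item Theorem~\ref{thm:all}: a single sequence of base matrices can have gap $O(\epsilon_N)$ at every positive SNR if and only if $N^{2/3}\epsilon_N\to\infty$. The implied constant may depend on the SNR. For example, $O(N^{-2/3}\ln\ln N)$ is attainable with no knowledge of the noise.
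\end{itemize}

The table lists the orders needed for gap $\Delta$ on a fixed non-degenerate compact interval of SNRs.
\begin{center}
\begin{tabular}{l|ccc}
 & iterations & columns & largest number of non-zeros in a row\\ \hline
$(\omega,\Lambda)$ matrix \cite{HRV18} & $\Delta^{-2}$ & $\Delta^{-2}$ & $\Delta^{-1}$\\
two-chain matrix & $\Delta^{-3/2}$ & $\Delta^{-3/2}$ & $\Delta^{-1}$\\
lower bound for all base matrices & $\Delta^{-3/2}$ & $\Delta^{-3/2}$ & $\Delta^{-1}$
\end{tabular}
\end{center}

Proposition~\ref{prop:amp} carries these statements over to the AMP decoder itself. It assumes a Gaussian design, excludes finitely many rates at each SNR, and requires $M\ge L^b$ for a sufficiently large constant $b$.

\emph{Notation}: We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$, and $|I|$ for the length of an interval $I$. For $s>0$ we put $\ell(s)=\ln(1+1/s)$, so that $\ell(1/\snr)=2\Cp(\snr)$.

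\section{Two-chain SC-SPARC construction}\label{sec:con}

A base matrix is a non-negative $L_R\times L_C$ matrix $W$ whose entries have average $P$. The rows of $A$ are divided into $L_R$ equal blocks and its sections into $L_C$ equal blocks. Row $i$ lies in block $\sfr(i)$ and column $j$ in block $\sfc(j)$. The entries $A_{ij}\sim\mathcal N(0,W_{\sfr(i)\sfc(j)}/L)$ are independent, and the non-zero entries of $\beta$ equal $1$. The expected power of a codeword is then $P$.

Our matrix has three parameters: a real number $S\ge2$ and integers $m\ge100S$ and $\Lambda\ge m^3$. We first define a width profile and then the connection between the chains.

\emph{Width profile.} Let $d(x)=m^3+x(\Lambda-x)/\Lambda$ for $0\le x\le\Lambda$, and $d(x)=m^3$ for $x<0$. For integers $c\le\Lambda$, put
\[
w_c=d(c)^{2/3},\qquad a_c=d(c)^{-1/3},\qquad \delta_c=w_c-w_{c-1},
\]
and define $\Theta_c$ by $\Theta_0=0$ and $\Theta_c-\Theta_{c-1}=a_c$. The function $d$ is $1$-Lipschitz and takes values in $[m^3,2\Lambda]$. Hence
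\begin{equation}\label{eq:basic}
w_ca_c^2=1,\qquad (2\Lambda)^{-1/3}\le a_c\le\frac1m,\qquad |\delta_c|\le\tfrac23\,(d(c)-1)^{-1/3}\le a_c .
\end{equation}

\emph{Connection.} Let
\begin{equation}\label{eq:g}
g(s)=\int_0^1\frac{s\,q(1-q)}{s+q}\,dq=\frac{s(1+s)}2\int_0^1\frac{q^2}{(s+q)^2}\,dq,\qquad g(0)=0 .
\end{equation}
Both expressions equal $s(s+\frac12)-s^2(1+s)\ell(s)$. From $g'(s)=\int_0^1q^2(1-q)(s+q)^{-2}dq$ we get $0<g'<\frac12$, and $g''\le-\gamma$ on $(0,S]$ with $\gamma=-g''(S)>0$. Put $k=\lceil\Lambda^{1/3}\rceil$, $\tau=S/k$, and
\[
\lambda_j=\frac{g(j\tau)-g((j-1)\tau)}{\tau},\qquad j\in[k].
\]
These slopes satisfy
\begin{equation}\label{eq:slopes}
0<\lambda_j<\tfrac12,\qquad \lambda_j-\lambda_{j'}\ge\gamma\tau(j'-j)\quad\text{for } j\le j'.
\end{equation}
Each slope defines two increasing sequences, which we call clocks, and their intervals:
\[
\theta_j^\pm(c)=\Theta_c\pm\lambda_jw_c,\qquad I_j^\pm(c)=\big(\theta_j^\pm(c-1),\,\theta_j^\pm(c)\big].
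\]
By \eqref{eq:basic}, $|I_j^\pm(c)|=a_c\pm\lambda_j\delta_c\in[a_c/2,3a_c/2]$. For $-m^3<r\le\Lambda$ and $c\in[\Lambda]$, define
\[
B^j_{rc}=\tau\,\big|I_j^+(r)\cap I_j^-(c)\big| .
\]
In these ranges the intervals $I_j^+(r)$ cover all the $I_j^-(c)$, because $\theta_j^+(-m^3)=-(1-\lambda_j)w_0\le\theta_j^-(0)$ and $\theta_j^+(\Lambda)\ge\theta_j^-(\Lambda)$. Therefore, for $0\le i\le k$,
\begin{equation}\label{eq:marg}
\sum_{j\le i}\sum_rB^j_{rc}=i\tau a_c-g(i\tau)\delta_c,\qquad
\sum_{j\le i}\sum_cB^j_{rc}\le i\tau a_r+g(i\tau)\delta_r .
\end{equation}
Let $\rho_c=Sa_c-g(S)\delta_c$ be the first sum at $i=k$, and set
\[
e_c^+=1+a_c,\qquad e_c^-=1-a_c-\rho_c,\qquad \omega_c^\pm=\lceil e_c^\pm w_c\rceil+m .
\]

\begin{defi}\label{def:two}
The $(S,m,\Lambda)$ two-chain base matrix has $L_C=2\Lambda$ columns, labelled $(\pm,c)$ with $c\in[\Lambda]$. It has $L_R=2\Lambda+4m^3$ rows, labelled $(\pm,r)$ with $-m^3<r\le\Lambda+m^3$. It equals $W=\alpha L_C V$, where $\alpha$ makes the entries of $W$ average to $P$, and $V$ is zero apart from the following entries.
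\begin{enumerate}
\item \emph{Band entries}: column $(\pm,c)$ has the entry $1/w_c$ in each row $(\pm,r)$ of the same sign with $c\le r<c+\omega_c^\pm$.
\item \emph{Cross entries}: column $(-,c)$ has the entry $\sum_{j\in[k]}B^j_{rc}$ in row $(+,r)$, for $r\le\Lambda$.
\end{enumerate}
\end{defi}

Since $ma_c\le1$ and $m\ge100S$, we have
\begin{equation}\label{eq:omega}
|\omega_c^\pm/w_c-1|\le4Sa_c\le\tfrac1{25}.
\end{equation}
In particular $0<\omega_c^\pm\le2w_c\le d(c)\le m^3+\Lambda-c$, so the bands fit inside the matrix.

\begin{rem}
The design can be read as follows, with $s$ the normalized noise variance. By Lemma~\ref{lem:band} below, widening a band at slope $\delta_c$ changes the decoding statistic by $g(s)\delta_c$, in units of $1/(s(1+s))$. Changing the energy of the column contributes a multiple of $s$ in the same units. As $g$ is strictly concave, the two effects can cancel at only one noise level.

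The cross entries supply the missing non-linear term. At noise level $s$ we decode both chains according to the clocks with $j\tau\approx s$. Roughly, the entries $B^j_{rc}$ with $j\tau<s$ are then used after the band entries in their row have been removed, and the others before. By \eqref{eq:marg}, the first group has exactly the required dependence on $s$.
\end{rem}

\section{AMP decoder}\label{sec:amp}

The receiver observes $y=A\beta+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I_n)$. We use the decoder of \cite[Sec.~III]{HRV18} without modification, written in the following equivalent form. Start from $\beta^0=0$ and $z^0=y$. At step $t$, let $\varphi^t_r$ be the mean of $(z_i^t)^2$ over row block $r$, and put
\begin{equation}\label{eq:amp1}
\zeta_i^t=\frac{z_i^t}{\varphi^t_{\sfr(i)}},\qquad
v_c^t=\frac1L\sum_{i=1}^nW_{\sfr(i)c}(\zeta_i^t)^2=\frac{n}{LL_R}\sum_{r}\frac{W_{rc}}{\varphi_r^t}.
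\end{equation}
With $A_j$ the $j$th column of $A$, compute
\begin{equation}\label{eq:amp2}
H_j^t=v^t_{\sfc(j)}\beta_j^t+A_j^{\mathsf T}\zeta^t,\qquad
\beta_j^{t+1}=\frac{e^{H_j^t}}{\sum_{j'}e^{H^t_{j'}}},
\end{equation}
where $j'$ runs over the section containing $j$. Writing $\beta^{t+1}_{(c)}$ for column block $c$ of $\beta^{t+1}$, the next residual is
\begin{equation}\label{eq:amp3}
z_i^{t+1}=y_i-(A\beta^{t+1})_i+\frac{\zeta_i^t}{L_C}\sum_cW_{\sfr(i)c}\Big(1-\frac{L_C}{L}\big\|\beta^{t+1}_{(c)}\big\|_2^2\Big).
\end{equation}
The last term is the Onsager correction. After $N$ iterations, the output $\widehat\beta$ selects the largest entry of $\beta^N$ in each section. The decoder is given neither $\sigma^2$ nor a decoding order.

\section{Performance of the AMP decoder}\label{sec:perf}

\subsection{Asymptotic state evolution}

Let $\av{\cdot}$ denote the average over the rows $r$ of $W$. For a set $U$ of columns, define
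\[
\mu(U)=\frac{\#U}{L_C},\qquad u_r(U)=\frac1{L_C}\sum_{c\in U}W_{rc},\qquad F_c(U)=\av{\frac{W_{rc}}{\sigma^2+u_r(U)}} .
\]
In terms of the set $U_t$ of undecoded columns, the asymptotic state evolution of \cite[Lemma~1]{HRV18} is
\begin{equation}\label{eq:se}
U_0=\{\text{all columns}\},\qquad U_{t+1}=\{c: F_c(U_t)\le2R\}.
\end{equation}
We call $(U_t)$ a \emph{run}. Each $F_c$ is non-increasing in $U$, so $U_{t+1}\subseteq U_t$, and lowering $R$ can only shrink $U_t$. We say that $W$ \emph{decodes rate $R$ in $N$ iterations} if $U_N=\emptyset$. Its gap after $N$ iterations is
\[
\Delta_N(W,\snr)=\Cp(\snr)-\sup\{R>0: U_N=\emptyset\},
\]
with $\sup\emptyset=0$. The next result links \eqref{eq:se} to the decoder. Let $\bar\beta^t$ be $\beta$ with the blocks in $U_t$ set to zero.

\begin{prop}\label{prop:amp}
Fix a base matrix $W$ with no zero column, together with $\sigma^2$, $N$ and $R>0$. Assume that $F_c(U_t)\ne2R$ for all $c$ and all $t<N$. There is a constant $b=b(W,\sigma^2,N,R)$ such that, if $L\to\infty$, $M\ge L^b$ and $(L\ln M)/n\to R$, then
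\[
\max_{t\le N}\|\beta^t-\bar\beta^t\|_\infty\to0
\]
in probability over $A$ and $\xi$. Consequently $\|\beta^N-\beta\|_2^2/L\to\mu(U_N)$ in probability. If $U_N=\emptyset$, then $\mathbb P(\widehat\beta\ne\beta)\to0$.
\end{prop}

\begin{rem}
For given $W$ and $\sigma^2$, the assumption excludes only finitely many rates. The threshold $\nu=2$ in the proof is the one found in \cite{RGV17,HRV18}. The moment estimates are of the kind familiar from the random energy model \cite{Der81}.
\end{rem}

\begin{IEEEproof}
Constants in this proof depend only on $W,\sigma^2,N,R$. For large $L$ we have $L\le n\le M^{2/b}$. Since $\ln M=O(n)$, the event $\max_{i,j}|A_{ij}|\le n$ has probability tending to one.

\emph{Step 1: one iteration from the ideal state.} Fix $t<N$ and put $\bar z^t=y-A\bar\beta^t$. Apply \eqref{eq:amp1}--\eqref{eq:amp2} to $(\bar\beta^t,\bar z^t)$, and call the results $\bar\varphi,\bar\zeta,\bar v,H$ and $\tilde\beta^{t+1}$. The entries of $\bar z^t$ are independent centered Gaussians, of variance $\phi_r=\sigma^2+u_r(U_t)$ in block $r$. So $\max_r|\bar\varphi_r-\phi_r|\le n^{-1/4}$ with probability tending to one. Condition on such a $\bar z^t$. Then $\|\bar z^t\|_\infty$ and $\|\bar\zeta\|_\infty$ are $O(\sqrt n)$.

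Call an event \emph{likely} if it fails with conditional probability $O(M^{-\eta})$. Here $\eta>0$ is a constant, independent of $b$, which we decrease finitely many times.

Consider a section in block $c$, with transmitted index $j_*$. Put $\nu=F_c(U_t)/R$, so that $v:=\bar v_c=(\nu+o(1))\ln M$. The columns $A_j$ with $j\neq j_*$ are independent of $\bar z^t$, so their scores $H_j$ are i.i.d.\ $\mathcal N(0,v)$. If $c\notin U_t$, then $A_{j_*}$ is also independent of $\bar z^t$, and $H_{j_*}\sim\mathcal N(v,v)$. If $c\in U_t$, the entries $A_{ij_*}$ are conditionally independent Gaussians, with means $W_{\sfr(i)c}\bar z^t_i/(L\phi_{\sfr(i)})$ and variances at most $W_{\sfr(i)c}/L$. Then $H_{j_*}$ is Gaussian with mean $nF_c(U_t)/L$ and variance at most $v$. In both cases, for any fixed $\varepsilon>0$, it is likely that
\begin{equation}\label{eq:true}
|H_{j_*}-\nu\ln M|\le\varepsilon\ln M .
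\end{equation}

Suppose $\nu>2$, that is, $c\notin U_{t+1}$. With $p=\sqrt{2/\nu}<1$,
\[
\E\Big(\sum_{j\ne j_*}e^{H_j}\Big)^p\le Me^{p^2v/2}=M^{2+o(1)} .
\]
By Markov's inequality it is likely that the sum is at most $M^{\sqrt{2\nu}+\varepsilon}$. Since $\sqrt{2\nu}<\nu$, a small $\varepsilon$ in \eqref{eq:true} gives $\tilde\beta^{t+1}_{j_*}\ge1-M^{-\eta}$.

Suppose $\nu<2$, that is, $c\in U_{t+1}$. Choose $p\in(1,2)$ with $p\nu<2$, and let $X_j=e^{H_j-v/2}$. For $j\ne j_*$,
\[
\E X_j=1,\qquad \E X_j^p=e^{p(p-1)v/2},\qquad \E[A_{ij}X_j]=\chi_i:=W_{\sfr(i)c}\bar\zeta_i/L .
\]
Tilting by $X_j^p$ moves the mean of $A_{ij}$ to $p\chi_i$, and $\chi_i=O(\sqrt v)$ by \eqref{eq:amp1}. Hence $\E|A_{ij}X_j|^p\le M^{o(1)}\E X_j^p$. The von Bahr--Esseen inequality \cite{vBE65} states that $\E|\sum_jY_j|^p\le2\sum_j\E|Y_j|^p$ for independent centered $Y_j$ and $1\le p\le2$. It shows that the first two of the variables
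\[
\frac1M\sum_{j\ne j_*}(X_j-1),\qquad \frac1M\sum_{j\ne j_*}(A_{ij}X_j-\chi_i),\qquad \max_{j\ne j_*}\frac{X_j}M
\]
have $p$th absolute moment at most $M^{-(p-1)(1-p\nu/2)+o(1)}$. The same bound holds for the third, since $\max_jX_j^p\le\sum_jX_j^p$. It is therefore likely that each is $O(M^{-\eta})$. By \eqref{eq:true}, also $X_{j_*}/M\le M^{\nu/2-1+\varepsilon+o(1)}\le M^{-\eta}$. In this section we thus have $\max_j\tilde\beta_j^{t+1}=O(M^{-\eta})$ and $\sum_jA_{ij}\tilde\beta_j^{t+1}=\chi_i+O(nM^{-\eta})$.

Take $b=2(5N+4)/\eta$, so that $M^{-\eta}\le n^{-5N-4}$. A union bound over sections, rows and $t<N$ shows that, with probability tending to one,
\begin{equation}\label{eq:ideal}
\|\tilde\beta^{t+1}-\bar\beta^{t+1}\|_\infty=O(M^{-\eta}),\qquad
\big(A(\tilde\beta^{t+1}-\bar\beta^{t+1})\big)_i=u_{\sfr(i)}(U_{t+1})\,\bar\zeta_i+O(n^2M^{-\eta})
\end{equation}
for all $i$ and $t$.

\emph{Step 2: propagation of errors.} Work on the intersection of the events above. Let $D_t=\|\beta^t-\bar\beta^t\|_\infty+\|z^t-\bar z^t\|_\infty$, so $D_0=0$. Suppose $D_t\le n^{-3}$. Then $\varphi_r^t-\bar\varphi_r=O(D_t)$, $\|\zeta^t-\bar\zeta\|_\infty=O(\sqrt nD_t)$ and $v_c^t-\bar v_c=O(nD_t)$. It follows that $H_j^t-H_j=O(n^{5/2}D_t)$ uniformly in $j$, and so
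\[
\beta_j^{t+1}=\tilde\beta_j^{t+1}\big(1+O(n^{5/2}D_t)\big),\qquad \|A(\beta^{t+1}-\tilde\beta^{t+1})\|_\infty=O(n^{9/2}D_t).
\]
Each section of $\beta^{t+1}$ is a probability vector. By \eqref{eq:ideal}, its squared norm is within $O(n^{5/2}D_t+M^{-\eta})$ of $0$ if its block is in $U_{t+1}$, and of $1$ otherwise. The coefficient of $\zeta_i^t$ in \eqref{eq:amp3} therefore equals $u_{\sfr(i)}(U_{t+1})$ up to the same error. The Onsager correction cancels the main term in \eqref{eq:ideal}, leaving
\[
D_{t+1}\le n^5(D_t+M^{-\eta})
\]
for large $n$. By induction, $D_t\le tn^{5t}M^{-\eta}\le Nn^{-4}$ for all $t\le N$.
\end{IEEEproof}

\subsection{State evolution analysis of the two-chain matrix}

\begin{thm}\label{thm:ach}
For every $\Gamma\ge1$ there are constants $m$, $K$ and $N_0$ such that the following holds for all $N\ge N_0$. The two-chain base matrix $W$ with parameters $S=2\Gamma$, $m$ and $\Lambda=\lfloor N/2\rfloor-2m^3$ satisfies
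\[
\Delta_N(W,\snr)\le KN^{-2/3}\qquad\text{for all }\snr\in[1/\Gamma,\Gamma].
\]
It has at most $N$ rows and at most $N$ columns, each with at most $KN^{2/3}$ non-zero entries.
\end{thm}

\begin{rem}
The largest band width here is $\omega\asymp\Lambda^{2/3}$. The gap is thus of order $1/\omega+(\omega/\Lambda)^2$, compared with $1/\omega+\omega/\Lambda$ in \cite[Prop.~1]{HRV18}.
\end{rem}

The proof uses three lemmas. In these lemmas, \emph{the constants in $O(\cdot)$ depend only on $S$}, and in particular not on $m$ or $\Lambda$.

\begin{lem}\label{lem:reg}
The matrix $V$ and its parameters have the following properties.
\begin{enumerate}
\item If $c,c'\in[\Lambda]$ and $|c'-c|\le2w_c$, then $a_{c'}/a_c\in[\frac12,2]$, $a_{c'}=a_c+O(a_c^2)$ and $\delta_{c'}=\delta_c+O(a_c^2)$.
\item In a row $(+,r)$ with $r\le\Lambda$, the band entries sum to at most $1+O(a_r)$, and the cross entries sum to $O(a_r)$.
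\item If $B^j_{rc}>0$, then $a_r/a_c\in[\frac12,2]$, and for every $J\in[k]$,
\begin{equation}\label{eq:clock}
\big|\theta_J^+(r)-\theta_J^-(c)-(\lambda_J-\lambda_j)(w_r+w_c)\big|<1 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
1) If $|x-c|\le2w_c+1$, then $|d(x)-d(c)|\le3w_c=3a_cd(c)$. This gives the claims on $a_{c'}$. On $[0,\Lambda]$ we have $|d'|\le1$ and $|d''|=2/\Lambda\le4/d$, so $|(d^{2/3})''|\le3d^{-4/3}$. Hence $\delta_{c'}-\delta_c=O(w_ca_c^4)=O(a_c^2)$.

2) A column $c$ with a band entry in row $r$ has $0\le r-c<\omega_c^+\le2w_c$. By part 1 and \eqref{eq:omega}, its entry is $a_r^2(1+O(a_r))$, and $\omega_c^+=w_r(1+O(a_r))$. There are thus at most $w_r(1+O(a_r))$ such columns. The bound on the cross entries follows from \eqref{eq:marg}.

3) The intervals $I_j^+(r)$ and $I_j^-(c)$ meet and have length less than $1$. So
\[
|\theta_j^+(r)-\theta_j^-(c)|=|\Theta_r-\Theta_c+\lambda_j(w_r+w_c)|<1,
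\]
which is \eqref{eq:clock}. Using \eqref{eq:basic}, we also get $|w_r-w_c|\le|\Theta_r-\Theta_c|\le\frac12(w_r+w_c)+1$. Therefore $w_r/w_c\in[\frac14,4]$.
\end{IEEEproof}

For a set $U$ of columns, the \emph{load} of a row of $V$ is the sum of its entries over $U$. Given $s>0$, the \emph{statistic} of a column is the sum of its entries, each divided by $s$ plus the load of its row. When $s=\sigma^2/\alpha$, the quantity $F_c(U)$ for $W=\alpha L_CV$ equals $L_C/L_R$ times the statistic.

\begin{lem}\label{lem:band}
Let $s\in[1/S,S]$ and fix a column $(\pm,c)$. Suppose $U$ contains no column of the same sign with index below $c$. Suppose also that, in each row where $(\pm,c)$ has a band entry, the cross entries contribute at most $x\ge0$ to the load. Then the band entries of $(\pm,c)$ contribute at least
\[
\ell(s)+\frac{s(e_c^\pm-1)+g(s)\delta_c-x}{s(1+s)}+\frac{ma_c^2}{1+s}-O(a_c^2+xa_c)
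\]
to its statistic.
\end{lem}

\begin{IEEEproof}
Write $a,\delta,e,\omega$ for $a_c,\delta_c,e_c^\pm,\omega_c^\pm$. For $0\le i<\omega$ and $c+i\le\Lambda$, Lemma~\ref{lem:reg} gives $w_{c+i}=w_c+i\delta+O(ia^2)$. Hence
\[
1/w_{c+i}\le a^2\big(1-i\delta a^2+O(a^2)\big).
\]
The right side is positive, so it also bounds the absent entries with $c+i>\Lambda$. For $i\in[\omega]$, only the columns $c,\dots,c+i-1$ can contribute band entries to the load $u$ of row $(\pm,c+i-1)$. With $q_i=ia^2$, summing gives
\[
u\le q_i-\tfrac12\delta q_i^2+x+O(a^2).
\]
By convexity, $(s+u)^{-1}\ge(s+q_i)^{-1}-(u-q_i)(s+q_i)^{-2}$. Multiply by $a^2$ and sum over $i\in[\omega]$. The resulting Riemann sums have mesh $a^2$ on $[0,Q]$, where $Q=\omega a^2\le2$. The contribution is therefore at least
\[
\int_0^Q\frac{dq}{s+q}+\frac\delta2\int_0^Q\frac{q^2\,dq}{(s+q)^2}-x\int_0^Q\frac{dq}{(s+q)^2}-O(a^2+xa).
\]
We have $Q-1=e-1+ma^2+O(a^2)$, and $Q-1=O(a)$ by \eqref{eq:omega}. The first integral is $\ell(s)+(Q-1)/(1+s)+O(a^2)$. Replacing $Q$ by $1$ in the other two terms costs $O(a^2+xa)$. By \eqref{eq:g}, those terms then sum to $(g(s)\delta-x)/(s(1+s))$.
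\end{IEEEproof}

\begin{lem}\label{lem:order}
There is an integer $m\ge100S$, depending only on $S$, such that the following holds for all $\Lambda\ge m^3$ and $s\in[1/S,S]$. Put $J=\lceil s/\tau\rceil$. List the columns $(\pm,c)$ in increasing order of $\theta_J^\pm(c)$, breaking ties arbitrarily. If $U$ consists of one column and all later ones, then the statistic of that column is at least $\ell(s)$.
\end{lem}

\begin{IEEEproof}
Within each chain the list is in increasing order of $c$, so Lemma~\ref{lem:band} applies. By \eqref{eq:basic}, $\tau=O(a_c)$ for every $c$. We show that the statistic of either type of column is at least
\begin{equation}\label{eq:goal}
\ell(s)+\frac{ma_c^2}{1+s}-O(a_c^2).
\end{equation}
Since the implied constant does not depend on $m$, choosing $m$ large then proves the lemma.

1) \emph{Column $(+,c)$.} Consider a row $(+,r)$ with $c\le r<c+\omega_c^+$. We may assume $r\le\Lambda$, as later rows have no cross entries. Suppose $(-,c')\in U$ and $B^j_{rc'}>0$. Then $\theta_J^-(c')\ge\theta_J^+(c)$, and Lemma~\ref{lem:reg} gives
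\[
(\lambda_J-\lambda_j)(w_r+w_{c'})<1+\theta_J^+(r)-\theta_J^+(c)=O(w_ca_c).
\]
As $w_r\ge w_c/4$, it follows from \eqref{eq:slopes} that $j\tau\le s+O(a_c)$.

The function $s'\mapsto s'a_r+g(s')\delta_r$ is increasing, with slope at most $3a_r/2$. By \eqref{eq:marg} and Lemma~\ref{lem:reg}, the cross entries therefore contribute at most
\[
x=sa_c+g(s)\delta_c+O(a_c^2)
\]
to the load of the row. Lemma~\ref{lem:band} with this $x$ and $e_c^+-1=a_c$ gives \eqref{eq:goal}.

2) \emph{Column $(-,c)$.} Its band rows contain no cross entries. By Lemma~\ref{lem:band} with $x=0$, its band entries contribute at least
\begin{equation}\label{eq:weak}
\ell(s)-\frac{\rho_c}{1+s}-\frac{sa_c-g(s)\delta_c}{s(1+s)}+\frac{ma_c^2}{1+s}-O(a_c^2).
\end{equation}
Its cross entries sum to $\rho_c=O(a_c)$. By Lemma~\ref{lem:reg}, they lie in rows of load at most $1+O(a_c)$.

Some of these rows have a much smaller load. The indices $j\in[k]$ with $(J-j)\tau\ge a_c^2/\gamma$ form a segment $\{1,\dots,i\}$, possibly with $i=0$, and $i\tau=s+O(a_c)$. For such $j$, \eqref{eq:slopes} gives $(\lambda_j-\lambda_J)w_c\ge1$. If $B^j_{rc}>0$, then \eqref{eq:clock} yields $\theta_J^+(r)<\theta_J^-(c)$. So no column $(+,c')$ with $c'\le r$ is in $U$. The load of row $(+,r)$ then comes from cross entries alone, and is $O(a_c)$.

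By \eqref{eq:marg}, the terms $B^j_{rc}$ with $j\le i$ sum to $\rho'=sa_c-g(s)\delta_c+O(a_c^2)$. The cross entries thus contribute at least
\[
\frac{\rho'}{s+O(a_c)}+\frac{\rho_c-\rho'}{1+s+O(a_c)}\ \ge\ \frac{\rho_c}{1+s}+\frac{sa_c-g(s)\delta_c}{s(1+s)}-O(a_c^2).
\]
Adding this to \eqref{eq:weak} gives \eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Take $m$ from Lemma~\ref{lem:order}. All constants now depend only on $\Gamma$. Since $e_c^++e_c^-+\rho_c=2$, the entries of $V$ in the two columns $(\pm,c)$ sum to $2+O(a_c^2)$. Also $d(c)\ge1+\frac12\min\{c,\Lambda-c\}$, so $\sum_ca_c^2=O(\Lambda^{1/3})$. The entries of $V$ therefore sum to $2\Lambda+O(\Lambda^{1/3})$, and
\[
\alpha=P\big(1+O(\Lambda^{-2/3})\big),\qquad s:=\frac{\sigma^2}\alpha=\frac{1+O(\Lambda^{-2/3})}{\snr}.
\]
For large $N$ we have $s\in[1/S,S]$ whenever $\snr\in[1/\Gamma,\Gamma]$.

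Let $2R<(L_C/L_R)\,\ell(s)$, and list the columns as in Lemma~\ref{lem:order}. If $U_t$ omits the first $t$ columns, then that lemma and the monotonicity of $F_c$ show that $U_{t+1}$ omits the first $t+1$. Hence $U_{2\Lambda}=\emptyset$. As $2\Lambda\le L_R\le N$,
\[
\Delta_N(W,\snr)\le\Cp(\snr)-\frac{L_C}{2L_R}\,\ell(s)=O(N^{-2/3}).
\]

Finally, each row and column has at most $\max_c\omega_c^\pm=O(\Lambda^{2/3})$ band entries. For fixed $j$, overlapping intervals $I_j^+(r)$ and $I_j^-(c)$ have lengths within a factor of $6$, by part 3 of Lemma~\ref{lem:reg}. Each therefore meets at most $8$ intervals of the other sign. So each row and column has at most $8k=O(\Lambda^{1/3})$ non-zero cross entries.
\end{IEEEproof}

\subsection{Lower bounds for arbitrary base matrices}

Two runs of \eqref{eq:se} have a \emph{common order} if the columns can be listed so that every set in either run is a final segment of the list.

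\begin{thm}\label{thm:conv}
Fix $\snr_1>\snr_2>\snr_3>0$. There is a constant $\kappa>0$, depending only on these SNRs, with the following property. Let $W$ be any base matrix, of any size, that decodes rate $\Cp(\snr_i)-\Delta_i>0$ at $\snr_i$ in $N$ iterations, for $i=1,2$.
\begin{enumerate}
\item We have $N\Delta_1(\sqrt{\Delta_1}+\Delta_2)\ge\kappa$, and some row of $W$ has at least $\kappa/\Delta_1$ non-zero entries.
\item If all columns of $W$ have the same sum, then $N\Delta_1(\Delta_1+\Delta_2)\ge\kappa$.
\item If the hypothesis also holds for $i=3$, and the runs for $i=1$ and $i=3$ have a common order, then $N\Delta_1(\Delta_1+\Delta_2+\Delta_3)\ge\kappa$.
\end{enumerate}
\end{thm}

\begin{rem}
Part 1 gives $\max\{\Delta_1,\Delta_2\}=\Omega(N^{-2/3})$. A successful run ends within $L_C$ iterations, so $N$ may be replaced by $L_C$. Theorem~\ref{thm:ach} is thus of optimal order in iterations, columns and row weight whenever $\Gamma>1$. Part 1 also shows that any design with gap $O(1/N)$ at one SNR, such as exponential power allocation, has a gap bounded away from zero at each lower SNR.
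\end{rem}

\begin{rem}
By part 2, no choice of parameters in \cite{HRV18} or \cite{RHV21} improves on $N^{-1/2}$ at two SNRs. By part 3, a chain that is always decoded from one end to the other cannot do so at three SNRs, whatever its widths and powers.
\end{rem}

For the proofs, scale so that $P=1$ and $\sigma^2=s=1/\snr$. Put $P_r=u_r(U_0)$, so $\av{P_r}=1$. Define
\[
h_s(u)=\frac{\ln(1+u/s)}{\ell(s)},\qquad h_\infty(u)=u,\qquad E_s(U)=\av{h_s(u_r(U))}-\mu(U).
\]
Note that $h_s(0)=0$ and $h_s(1)=1$. Parts 1 and 2 of the next lemma are state evolution versions of the rate constraints of a Gaussian multiple-access channel, and of their tightness along a successive decoding order \cite{TH98}; see also \cite[Sec.~V]{ETW12}.

\begin{lem}\label{lem:bal}
Suppose $W$ decodes rate $R=\ell(s)/2-\Delta>0$ at noise level $s$ in $N$ iterations. Then the following hold, with $K$ depending only on $s$.
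\begin{enumerate}
\item $E_s(U)\ge-2\Delta/\ell(s)$ for every set $U$.
\item $E_s(U)\le2\Delta/\ell(s)$ whenever $U_{t+1}\subseteq U\subseteq U_t$ for some $t$.
\item The numbers $x_{rt}=1-\frac{s+u_r(U_{t+1})}{s+u_r(U_t)}$ satisfy $\sum_{t<N}\av{x_{rt}^2}\le4\Delta$. In particular $\Delta>0$.
\item $\av{|P_r-1|}\le K\sqrt\Delta$ and $\av{\mathbf 1\{P_r<\frac12\}+P_r\mathbf 1\{P_r>2\}}\le K\Delta$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $\Phi(U)=\av{\ln(1+u_r(U)/s)}$. Suppose $X'\subseteq X\subseteq U_t$ and $X\setminus X'$ is disjoint from $U_{t+1}$. Concavity of the logarithm and \eqref{eq:se} give
\begin{equation}\label{eq:step}
\Phi(X)-\Phi(X')\ge\av{\frac{u_r(X\setminus X')}{s+u_r(U_t)}}=\frac1{L_C}\sum_{c\in X\setminus X'}F_c(U_t)\ge2R\,\mu(X\setminus X').
\end{equation}
Take $X=U\cap U_t$ and $X'=U\cap U_{t+1}$, and sum over $t$. This gives $\Phi(U)\ge2R\mu(U)$ for every $U$. Jensen's inequality gives $\Phi(U_0)\le\ell(s)$, so $\Delta\ge0$, and part 1 follows.

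For part 2, sum \eqref{eq:step} along $U_0\supseteq\dots\supseteq U_t\supseteq U$. We get $\Phi(U)\le\ell(s)-2R(1-\mu(U))\le\ell(s)\mu(U)+2\Delta$.

Next, $\Phi(U_t)-\Phi(U_{t+1})=\av{-\ln(1-x_{rt})}\ge2R\mu(U_t\setminus U_{t+1})+\frac12\av{x_{rt}^2}$. Put $z_r=(P_r-1)/(1+s)$. Then $\av{z_r}=0$ and $\Phi(U_0)=\ell(s)+\av{\ln(1+z_r)}$. Summing over $t$ yields
\[
\av{z_r-\ln(1+z_r)}+\frac12\sum_{t<N}\av{x_{rt}^2}\le2\Delta .
\]
Since $z-\ln(1+z)\ge\frac14\min\{z^2,|z|\}$ for $z>-1$, and $\Delta<\ell(s)/2$, parts 3 and 4 follow.
\end{IEEEproof}

Call row $r$ \emph{active} at time $t$ if $u_r(U_t)\in[\frac14,\frac12]$. Near capacity, the average row must stay active for many iterations.

\begin{lem}\label{lem:act}
In the setting of Lemma~\ref{lem:bal}, let $\pi$ be the largest fraction of rows active at any one time. There are $\kappa_0,\Delta_0>0$, depending only on $s$, such that if $\Delta\le\Delta_0$, then $N\pi\Delta\ge\kappa_0$ and some row has at least $\kappa_0/\Delta$ non-zero entries.
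\end{lem}

\begin{IEEEproof}
For small $\Delta$, the set $G=\{r:P_r\ge\frac12\}$ contains at least half the rows. For $r\in G$, the intervals $[u_r(U_{t+1}),u_r(U_t)]$ with $t<N$ cover $[\frac14,\frac12]$. Let $l_{rt}$ be the lengths of their intersections with $[\frac14,\frac12]$, and let $n_r$ count the positive lengths. Put $n_r=0$ for $r\notin G$.

For $r\in G$ we have $x_{rt}\ge l_{rt}/(s+\frac12)$ and $\sum_tl_{rt}=\frac14$. The Cauchy--Schwarz inequality, applied first in $t$ and then in $r$, gives
\[
4\Delta\ge\sum_t\av{x_{rt}^2}\ge\frac1{L_R}\sum_{r\in G}\frac1{16(s+\frac12)^2n_r}\ge\frac1{64(s+\frac12)^2\av{n_r}} .
\]
Row $r$ has at least $n_r$ non-zero entries, which proves the second claim. At each time counted by $n_r$, either the row is active or $u_r(U_t)>\frac12>u_r(U_{t+1})$. The latter happens at most once. So $\av{n_r}\le1+N\pi$, and the first claim follows for small $\Delta$.
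\end{IEEEproof}

It remains to bound $\pi$ using the other SNRs. We combine the functions $h_s$ by the zero-counting argument that is standard for Chebyshev systems \cite{KS66}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Put $s_i=1/\snr_i$, so $s_1<s_2<s_3$. Let $(U_t)$, $\pi$ and $\Delta_0$ refer to the run at $s_1$. If $\Delta_1>\Delta_0$, all the claims hold with a small $\kappa$, so assume $\Delta_1\le\Delta_0$. Fix $t$ and write $u_r=u_r(U_t)$. Below, $K$ denotes constants depending only on $s_1$ and $s_2$.

1) Let $f=h_{s_1}-h_{s_2}$, so $f(0)=f(1)=0$. The function $(s_1+u)(s_2+u)f'(u)$ is affine, with slope $1/\ell(s_1)-1/\ell(s_2)<0$. By Rolle's theorem its zero lies in $(0,1)$. Thus $f>0$ on $(0,1)$ and $f'(0)>0>f'(1)$. Since $f'$ is bounded on $[0,\infty)$, there are constants $K',K''$, depending only on $s_1,s_2$, with
\[
(u(1-u))_+\le K'f(u)+K''(u-1)_+\qquad\text{for all }u\ge0 .
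\]
By Lemma~\ref{lem:bal}, $\av{f(u_r)}=E_{s_1}(U_t)-E_{s_2}(U_t)\le K(\Delta_1+\Delta_2)$. The same lemma gives $\av{(u_r-1)_+}\le\av{|P_r-1|}\le K\sqrt{\Delta_1}$. Hence
\begin{equation}\label{eq:front}
\av{(u_r(1-u_r))_+}\le K\big(\sqrt{\Delta_1}+\Delta_2\big).
\end{equation}
So $\pi\le K(\sqrt{\Delta_1}+\Delta_2)$, and Lemma~\ref{lem:act} proves part 1.

2) For the moment, allow any $s_3\in(s_2,\infty]$. The inequality $f'(1)<0$ above shows that $h_s'(1)$ is strictly increasing in $s$. It is below $h_\infty'(1)=1$ by strict concavity. There is therefore a unique $\vartheta\in(0,1)$ for which
\[
f_*=\vartheta h_{s_1}+(1-\vartheta)h_{s_3}-h_{s_2}
\]
satisfies $f_*'(1)=0$. Also $f_*(0)=f_*(1)=0$.

Multiplying $f_*'(u)$ by $\prod_{i:s_i<\infty}(s_i+u)$ gives a polynomial of degree at most two. It is positive at $u=-s_1$. It vanishes at $u=1$ and, by Rolle's theorem, at some $u_0\in(0,1)$. So it is a positive multiple of $(u-u_0)(u-1)$. It follows that $f_*\ge0$ on $[0,\infty)$ and that $f_{\min}:=\min_{[1/4,1/2]}f_*>0$.

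Now $\av{f_*(u_r)}=\vartheta E_{s_1}(U_t)+(1-\vartheta)E_{s_3}(U_t)-E_{s_2}(U_t)$. Lemma~\ref{lem:bal} therefore gives
\begin{equation}\label{eq:three}
\pi f_{\min}\le K(\Delta_1+\Delta_2)+\max_t\big(E_{s_3}(U_t)\big)_+ .
\end{equation}
If the column sums are equal, then $E_\infty(U)=0$ for every $U$. Taking $s_3=\infty$ in \eqref{eq:three} and applying Lemma~\ref{lem:act} proves part 2.

3) With a common order, each $U_t$ lies between two consecutive sets of the run at $s_3$. By Lemma~\ref{lem:bal}, $E_{s_3}(U_t)\le2\Delta_3/\ell(s_3)$. Part 3 now follows from \eqref{eq:three} and Lemma~\ref{lem:act}.
\end{IEEEproof}

\subsection{One sequence of base matrices for all SNRs}

The matrix in Theorem~\ref{thm:ach} depends on the interval of SNRs, whereas the $(\omega,\Lambda)$ matrix needs no such information. Removing this dependence costs an arbitrarily slowly growing factor, and that factor cannot be avoided.

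\begin{thm}\label{thm:all}
Let $(\epsilon_N)$ be a positive sequence. The following are equivalent.
\begin{enumerate}
\item There are base matrices $W_N$ such that, for each fixed $\snr>0$, $\Delta_N(W_N,\snr)=O(\epsilon_N)$ as $N\to\infty$.
\item $N^{2/3}\epsilon_N\to\infty$.
\end{enumerate}
When they hold, $W_N$ can be chosen with at most $N$ rows and at most $N$ columns.
\end{thm}

\begin{IEEEproof}
Assume statement 2. For large $N$, let $\Gamma_N$ be the largest integer $\Gamma\le N$ whose constants in Theorem~\ref{thm:ach} satisfy $N_0\le N$ and $K\le N^{2/3}\epsilon_N$. Then $\Gamma_N\to\infty$. The corresponding two-chain matrix has gap at most $\epsilon_N$ on $[1/\Gamma_N,\Gamma_N]$, which proves statement 1.

For the converse, take $s_1=1$, $s_2=2$ and a finite $s_3\ge3$. Consider a base matrix that decodes in $N$ iterations at these noise levels, with gaps $\Delta_1\le\Delta_0$, $\Delta_2$ and $\Delta_3$. We keep the notation of the preceding proof, and the constants $K$ do not depend on $s_3$. The function $f_*$ depends continuously on $1/s_3\in[0,\frac13]$, so $f_{\min}$ is bounded below uniformly in $s_3$.

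We bound $E_{s_3}(U_t)$ through the complement $U_t^{\mathsf c}$. Put $u_r'=u_r(U_t^{\mathsf c})=P_r-u_r$. Since $\av{h_{s_3}(P_r)}\le1$ and $s_3\ell(s_3)\ge\frac12$,
\begin{align*}
E_{s_3}(U_t)+E_{s_3}(U_t^{\mathsf c})
&\le\av{h_{s_3}(u_r)+h_{s_3}(u'_r)-h_{s_3}(P_r)}\\
&=\frac1{\ell(s_3)}\av{\ln\Big(1+\frac{u_ru'_r}{s_3(s_3+P_r)}\Big)}\le\av{\frac{2u_ru'_r}{s_3+P_r}} .
\end{align*}
If $P_r>2$, the last fraction is at most $P_r$. If $P_r\le2$, then $u_ru'_r\le(u_r(1-u_r))_++2|P_r-1|$. Now apply \eqref{eq:front}, part 4 of Lemma~\ref{lem:bal} at $s_1$, and part 1 of that lemma at $s_3$ to the set $U_t^{\mathsf c}$. The result is
\[
E_{s_3}(U_t)\le K\Big(\frac{\sqrt{\Delta_1}}{s_3}+\Delta_1+\Delta_2\Big)+\frac{2\Delta_3}{\ell(s_3)} .
\]
Together with \eqref{eq:three} and Lemma~\ref{lem:act}, this gives an absolute constant $\kappa_1>0$ such that
\begin{equation}\label{eq:last}
N\Delta_1\Big(\frac{\sqrt{\Delta_1}}{s_3}+\Delta_1+\Delta_2+\frac{\Delta_3}{\ell(s_3)}\Big)\ge\kappa_1 .
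\end{equation}

Suppose that statement 1 holds and that $N^{2/3}\epsilon_N$ is bounded along a subsequence. For large $N$ in this subsequence, \eqref{eq:last} applies to $W_N$ with $\Delta_1=\Delta_2=K_1N^{-2/3}$ and $\Delta_3=K_3N^{-2/3}$, where only $K_3$ depends on $s_3$. Letting $N\to\infty$ gives $K_1^{3/2}/s_3\ge\kappa_1$. This is false for large $s_3$, so statement 2 holds.
\end{IEEEproof}

\end{document}
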